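\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Note}{Note}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{\textbf{A short proof of Stein-type dominance for the Tsallis entropy of several exponential populations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tsallis entropy of $k$ exponential populations with a common scale and unknown locations is an affine function of a power of the scale. Kumar, Dixit and Vijay showed that a Stein-type estimator dominates the best affine equivariant estimator of this power. We give a short proof of their theorem. Along each ray of the sample space where the estimators differ, the difference of the losses has a positive integral and changes sign once, from negative to positive. The location parameters only remove an initial segment of the ray. The proof treats $q<1$ and $q>1$ together, gives strict improvement at every parameter value, and applies to bowl-shaped losses that are neither convex nor differentiable. We also prove their Brewster--Zidek-type theorem for $k=1$, show that it is false for every $k\ge2$, and give a version valid for all $k$.
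\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Tsallis entropy, inadmissibility, Stein-type estimator, bowl-shaped loss, Brewster--Zidek estimator}

\section{Introduction}

Tsallis \cite{tsallis} extended the Shannon entropy of a density $p$ to the family
\begin{equation}
S_q=\frac1{q-1}\left(1-\int p^q(x)\,dx\right),\qquad q\ne1 .
\end{equation}
In a location-scale model, $S_q$ depends only on the scale. Estimating it is therefore a case of estimating a power of a scale parameter when the location is unknown.

The study of that problem begins with Stein \cite{stein}, who improved on the best affine equivariant estimator (BAEE) of a normal variance by truncation. Brown \cite{brown} treated general location-scale families, and Brewster and Zidek \cite{bz} developed the method of conditional risks and obtained smooth improvements. For one exponential population, inadmissibility of the BAEE of the scale was proved by Arnold \cite{arnold} and Zidek \cite{zidek}, and Brewster \cite{brewster} found a smoother dominating estimator. Madi and Tsui \cite{madi} considered the common scale of several exponential populations. Kubokawa \cite{kubokawa} derived truncated and smooth improvements together from an integral expression for the risk difference.

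For entropy, Patra et al.\ \cite{patra} applied conditional risks to the logarithm of a common exponential scale. Recently, Kourouklis \cite{kourouklis} reduced estimation of the logarithm to estimation of the scale, and applied Kubokawa's method to scale mixtures. Kumar et al.\ \cite{kdv} studied the Tsallis entropy of $k$ exponential populations. Their main result, Theorem 3.1 of \cite{kdv}, states that a Stein-type estimator dominates the BAEE.

In this paper we prove that theorem by subtracting the two losses and integrating along rays. The proof uses one change of variables and the definition of the constant in the estimator. It needs no derivative, no likelihood ratio and no minimization at a nonzero location. Working ray by ray is the idea of \cite{stein,bz}, and arguments based on one change of sign are classical \cite{karlin}. The saving comes from applying such an argument directly to the difference of the two losses.

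The paper is organized as follows. Section \ref{sec:baee} fixes the model and recalls the BAEE. Section \ref{sec:stein} contains the whole proof of the main theorem. Section \ref{sec:smooth}, which that proof does not use, settles the two other dominance statements of \cite{kdv}. Section \ref{sec:compare} compares the proof with earlier ones, and Section \ref{sec:end} concludes.

\section{The model and the BAEE}\label{sec:baee}

Let $k\ge1$ and $n\ge2$. We observe independent variables $X_{ij}$, $1\le i\le k$, $1\le j\le n$, where $X_{ij}$ has density
\begin{equation}
\sigma^{-1}e^{-(x-\mu_i)/\sigma},\qquad x>\mu_i .
\end{equation}
Both $\mu=(\mu_1,\dots,\mu_k)\in\mathbb R^k$ and $\sigma>0$ are unknown. As in \cite{kdv}, let $0<q<(n+1)/2$ and $q\neq1$. Put
\[
N=kn,\qquad m=k(n-1),\qquad a=k(1-q),
\]
so that $a\ne0$ and $m+2a>0$. The joint Tsallis entropy of the $k$ populations is $(1-q^{-k}\sigma^a)/(q-1)$, and the quantity to be estimated is $\sigma^a$. The risk of an estimator $\delta$ is
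\[
R(\mu,\sigma;\delta)=E_{\mu,\sigma}\,L(\delta/\sigma^a).
\]
The loss in \cite{kdv} is the quadratic loss $L(t)=(t-1)^2$. More generally, we call $L:(0,\infty)\to[0,\infty)$ \emph{strictly bowl-shaped} if it is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$.

Define
\[
X_i^{(1)}=\min_jX_{ij},\qquad T=\sum_{i,j}\bigl(X_{ij}-X_i^{(1)}\bigr),\qquad W_i=\frac{X_i^{(1)}}{T},\qquad W=(W_1,\dots,W_k).
\]
Let $Z_p$ denote a variable with density $s^{p-1}e^{-s}/\Gamma(p)$ on $(0,\infty)$. It is standard \cite{lehmann} that $X_1^{(1)},\dots,X_k^{(1)},T$ are independent and jointly sufficient, that $X_i^{(1)}$ is exponential with location $\mu_i$ and scale $\sigma/n$, and that $T/\sigma$ is distributed as $Z_m$. The affine equivariant estimators based on these statistics are $\delta_c=cT^a$.

For $p\ge m$, the quadratic $c\mapsto E(cZ_p^a-1)^2$ has the unique minimizer $\Gamma(p+a)/\Gamma(p+2a)$. The choices $p=m$ and $p=N$ give
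\begin{equation}\label{constants}
c_0=\frac{\Gamma(m+a)}{\Gamma(m+2a)},\qquad c_1=\frac{\Gamma(N+a)}{\Gamma(N+2a)} .
\end{equation}
Thus $\delta_{c_0}$ is the BAEE under quadratic loss, and $c_1$ is the corresponding constant when the locations are known.

\begin{Note}\label{note:kappa}
By $\Gamma(x+1)=x\Gamma(x)$, we have $c_0/c_1=\prod_{j=m}^{N-1}(j+2a)/(j+a)$. Hence $(c_0/c_1)^{1/a}>1$ for either sign of $a$.
\end{Note}

\section{Dominance of the Stein-type Estimate}\label{sec:stein}

Given $c_0,c_1>0$, the estimator of \cite{kdv} is $\delta_{\psi^*}=\psi^*(W)T^a$, where
\begin{equation}
\psi^*(w)=\begin{cases}
\min\bigl\{c_0,\;c_1(1+n\sum_i w_i)^a\bigr\}, & \text{if $q<1$ and all $w_i>0$},\\[2pt]
\max\bigl\{c_0,\;c_1(1+n\sum_i w_i)^a\bigr\}, & \text{if $q>1$ and all $w_i>0$},\\[2pt]
c_0, & \text{otherwise}.
\end{cases}
\end{equation}
Put $\kappa=(c_0/c_1)^{1/a}$ and $S=\sum_{i,j}X_{ij}=T(1+n\sum_iW_i)$. The map $s\mapsto s^a$ increases for $q<1$ and decreases for $q>1$. So in both cases, when all observations are positive,
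\begin{equation}\label{onemin}
\delta_{c_0}=c_1(\kappa T)^a,\qquad \delta_{\psi^*}=c_1\bigl(\min\{\kappa T,S\}\bigr)^a .
\end{equation}
Otherwise the two estimators coincide.

\begin{theorem}\label{main}
Let $L$ be strictly bowl-shaped, and let $\delta_{c_0}$ have finite risk. Suppose that $E\,L(cZ_N^a)$ is finite for $c>0$ and has the unique minimizer $c_1$. Then
\[
R(\mu,\sigma;\delta_{\psi^*})\le R(\mu,\sigma;\delta_{c_0})\qquad\text{for all }\mu\in\mathbb R^k,\ \sigma>0 .
\]
If $\kappa>1$, the inequality is strict at every $(\mu,\sigma)$.
\end{theorem}

\begin{proof}
Both estimators are scale equivariant, so we may take $\sigma=1$. Put $\ell(s)=L(c_1s^a)$. For either sign of $a$, this function strictly decreases up to $s_*=c_1^{-1/a}$ and strictly increases afterwards. By \eqref{onemin}, the estimators differ only at positive samples with $\kappa T>S$, where their losses are $\ell(\kappa T)$ and $\ell(S)$.

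Write a positive sample as $x=su$, where $s=S(x)$ and $u$ lies in the simplex $\{u_{ij}>0,\ \sum u_{ij}=1\}$. Then $dx=s^{N-1}\,ds\,du$, and $\kappa T(x)=\lambda s$ with $\lambda=\kappa T(u)$. The joint density equals $e^{n\sum_i\mu_i}e^{-s}$ for $s>\eta(u)=\max\{0,\max_{i,j}\mu_i/u_{ij}\}$ and vanishes for smaller $s$. Hence
\begin{equation}\label{rays}
R(\mu,1;\delta_{c_0})-R(\mu,1;\delta_{\psi^*})
=e^{n\sum_i\mu_i}\int_{\{u:\,\lambda>1\}}\int_{\eta(u)}^\infty\bigl[\ell(\lambda s)-\ell(s)\bigr]s^{N-1}e^{-s}\,ds\,du .
\end{equation}

We claim that the inner integral is positive for every $\lambda>1$ and every lower limit $\eta\ge0$. For $\eta=0$ it equals $\Gamma(N)\bigl[E\,L(c_1\lambda^aZ_N^a)-E\,L(c_1Z_N^a)\bigr]$, which is positive by the definition of $c_1$. Next, $\ell(\lambda s)-\ell(s)$ is negative for $s\le s_*/\lambda$, positive for $s\ge s_*$, and strictly increasing in between. It is therefore negative before some point $s_0$ and positive after it. If $\eta\le s_0$, raising the lower limit from $0$ to $\eta$ discards only negative values. If $\eta>s_0$, only positive values remain. This proves the claim, and with it the inequality.

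Finally, $T(u)=1-n\sum_i\min_ju_{ij}$ takes values arbitrarily close to $1$, since $n\ge2$. So for $\kappa>1$ the set $\{u:\lambda>1\}$ is a nonempty open subset of the simplex, and \eqref{rays} is positive.
\end{proof}

\begin{corollary}[Theorem 3.1 of \cite{kdv}]
Under quadratic loss, with $c_0,c_1$ as in \eqref{constants}, the risk of $\delta_{\psi^*}$ is strictly smaller than that of the BAEE at every $(\mu,\sigma)$. In particular, the BAEE is inadmissible.
\end{corollary}

\begin{proof}
The hypotheses of Theorem \ref{main} hold by Section \ref{sec:baee}, and $\kappa>1$ by Note \ref{note:kappa}.
\end{proof}

\begin{remark}
The statement in \cite{kdv} has two provisos on the sign of $E[L'(c_1T^a)T^a]$. Theorem \ref{main} gives the asserted inequality without them. For quadratic loss this expectation is $2(c_1-c_0)ET^{2a}$, so they only say that $\kappa>1$.

Also, \cite{kdv} defines $c_1$ by the equation $E[L'(c_1Z_N^a)Z_N^a]=0$, which for quadratic loss gives \eqref{constants}. The two definitions agree for any differentiable strictly bowl-shaped loss that permits differentiation under the integral sign. Indeed, let $K(\lambda)=\int_0^\infty\ell(\lambda s)s^{N-1}e^{-s}ds$. The equation says $K'(1)=0$, and then
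\[
\lambda^{N+1}K'(\lambda)=\int_0^\infty\ell'(y)\,y^Ne^{-y}\bigl[e^{(1-1/\lambda)y}-e^{(1-1/\lambda)s_*}\bigr]dy
\]
has the sign of $\lambda-1$.
\end{remark}

\section{The Brewster--Zidek-type Estimates}\label{sec:smooth}

We now turn to Theorems 4.1 and 4.2 of \cite{kdv}. Throughout this section the loss is quadratic and, by scale equivariance, $\sigma=1$. Let $f$ be the density of $T$, and let $F(x)=1-e^{-nx}$ with $F(\infty)=1$. For $r\in(0,\infty]^k$, put $B_r=\{w:0<w_i\le r_i\text{ for all }i\}$ and
\begin{equation}\label{defd}
p_r(t)=f(t)\prod_{i=1}^kF(r_it),\qquad d(r)=\frac{\int_0^\infty t^ap_r(t)\,dt}{\int_0^\infty t^{2a}p_r(t)\,dt}.
\end{equation}
At $\mu=0$, the density of $T$ given $W\in B_r$ is proportional to $p_r$. Thus $d(r)$ minimizes $E_0[L(cT^a)\mid W\in B_r]$ over $c$, and it is the constant written $d(\mathbf r,\overline0)$ in \cite{kdv}. Note that $d(\infty,\dots,\infty)=c_0$.

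We use the following classical form of the sign-change argument.

\begin{lemma}\label{sign}
Let $g$ be negative on $(0,t_0)$ and positive on $(t_0,\infty)$, with $\int g=0$, and let $g\rho$ be integrable. Then $\int g\rho\ge0$ if $\rho$ is nondecreasing, and $\int g\rho<0$ if $\rho$ is strictly decreasing.
\end{lemma}

\begin{proof}
We have $\int g\rho=\int g(t)[\rho(t)-\rho(t_0)]\,dt$, and this integrand has the stated sign for $t\neq t_0$.
\end{proof}

\noindent Define
\[
g_r(t)=a\,t^a\bigl(d(r)t^a-1\bigr)p_r(t),\qquad
\rho_v(t)=\frac{\partial}{\partial v}\log F(vt)=\frac{nt}{e^{nvt}-1}\quad(0<v<\infty).
\]
For either sign of $a$, the function $g_r$ satisfies the conditions on $g$ in Lemma \ref{sign}. The function $\rho_v$ is strictly decreasing, and $0<\rho_v\le1/v$.

\begin{lemma}\label{props}
\leavevmode
\begin{enumerate}
\item The function $d$ is continuous on $(0,\infty]^k$ and lies between $c_0$ and $c_1$. It is continuously differentiable in each finite coordinate $r_j$, with $a\,\partial_jd>0$.
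\item For all $\mu$ and $r$, we have $J_\mu(r):=a\,E_\mu\bigl[T^a(d(r)T^a-1)\mathbf 1\{W\in B_r\}\bigr]\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Continuity and differentiability follow by dominated convergence, since $p_r\le f$ and $\rho_v\le1/v$. Differentiating $\int g_r=0$ and using Lemma \ref{sign}, we get
\[
a\,\partial_jd(r)\int t^{2a}p_r\,dt=-\int g_r\,\rho_{r_j}\,dt>0 .
\]
In particular $a(c_0-d(r))\ge0$. Lemma \ref{sign} with $g(t)=a\,t^a(c_1t^a-1)t^{N-1}e^{-t}$ and the strictly decreasing function $\rho(t)=\prod_i\bigl(F(r_it)/t\bigr)$ gives $a(c_1-d(r))<0$.

2. Write $x^+=\max\{x,0\}$. By independence,
\[
P_\mu(W\in B_r\mid T=t)=\prod_ie^{n\mu_i}\bigl(F(r_it)-F(\mu_i^+)\bigr)^+ .
\]
Hence $J_\mu(r)=\int g_r\rho$ with $\rho(t)=\prod_ie^{n\mu_i}\bigl(1-F(\mu_i^+)/F(r_it)\bigr)^+$. This function is bounded and nondecreasing, so Lemma \ref{sign} applies.
\end{proof}

\begin{theorem}[Theorem 4.1 of \cite{kdv}]
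Fix $r\in(0,\infty)^k$. The estimator equal to $d(r)T^a$ when $W\in B_r$, and to $c_0T^a$ otherwise, has risk at most that of $\delta_{c_0}$ for every $\mu$.
\end{theorem}

\begin{proof}
By convexity, $L(c_0T^a)-L(d(r)T^a)\ge2(c_0-d(r))T^a(d(r)T^a-1)$. The reduction in risk is therefore at least $2(c_0-d(r))J_\mu(r)/a$, which is nonnegative by Lemma \ref{props}.
\end{proof}

Let $\delta_{\Phi^*}$ equal $d(W)T^a$ when all $W_i>0$, and $c_0T^a$ otherwise. Theorem 4.2 of \cite{kdv} asserts that its risk never exceeds that of $\delta_{c_0}$. The next result is this assertion when $k=1$ and a substitute for it when $k\ge2$. The proof uses Kubokawa's integral \cite{kubokawa}.

\begin{theorem}\label{repair}
Let $D(v)=d(v,\dots,v)$ and $V=\max_iW_i$. The estimator equal to $D(V)T^a$ when all $W_i>0$, and to $c_0T^a$ otherwise, has risk at most that of $\delta_{c_0}$ for every $\mu$.
\end{theorem}

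\begin{proof}
When all $W_i>0$,
\[
L(c_0T^a)-L(D(V)T^a)=\int_V^\infty2D'(v)\,T^a\bigl(D(v)T^a-1\bigr)\,dv .
\]
Since $D$ is bounded and monotone, Fubini's theorem applies. The reduction in risk is
\[
\int_0^\infty\frac{2D'(v)}a\,J_\mu(v,\dots,v)\,dv,
\]
which is nonnegative by Lemma \ref{props}.
\end{proof}

\noindent For $k\ge2$ the original assertion is false.

\begin{theorem}\label{false}
If $k\ge2$, then $R(0,1;\delta_{\Phi^*})>R(0,1;\delta_{c_0})$.
\end{theorem}

\begin{proof}
At $\mu=0$ all $W_i$ are positive almost surely. Given $T=t$, they are independent, with distribution function $F(wt)$ and density $F(wt)\rho_w(t)$. Let
\[
\delta^{(j)}=d(W_1,\dots,W_j,\infty,\dots,\infty)\,T^a,
\]
so that $\delta^{(0)}=\delta_{c_0}$ and $\delta^{(k)}=\delta_{\Phi^*}$. As in the previous proof, write $L(\delta^{(j-1)})-L(\delta^{(j)})$ as an integral over the $j$th argument of $d$, from $W_j$ to $\infty$. Fubini's theorem applies because $d$ is bounded and monotone in that argument. With $r=(r_1,\dots,r_j,\infty,\dots,\infty)$, it gives
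\[
R(0,1;\delta^{(j-1)})-R(0,1;\delta^{(j)})
=\int_{(0,\infty)^j}\frac{2\,\partial_jd(r)}{a}\left[\int_0^\infty g_r(t)\prod_{i<j}\rho_{r_i}(t)\,dt\right]dr_1\cdots dr_j .
\]
Here $\partial_jd/a>0$. For $j=1$ the bracket is $\int g_r=0$. For $j\ge2$ the product is strictly decreasing in $t$, so the bracket is negative by Lemma \ref{sign}. Summing over $j$ proves the result.
\end{proof}

\begin{remark}
The gap in \cite{kdv} is in the passage to the limit. The step functions used there differ from $c_0$ only on the diagonal cells of a $k$-dimensional grid, and for $k\ge2$ they do not converge to $d(w)$. We have used the general definition of $d$ from \cite{kdv}. The formulas displayed there for $k=2$ have $1-q$ where that definition gives $a=2(1-q)$.
\end{remark}

\section{Comparison with Earlier Proofs}\label{sec:compare}

There are two established routes to results like Theorem \ref{main}. We compare with them as they are presented in \cite{kdv,patra} and \cite{kourouklis}, respectively.

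\begin{enumerate}
\item \emph{Conditional risks} \cite{stein,bz}. One finds the law of $T$ given $W$ and shows, for each $\mu$, that the conditional risk is bowl-shaped in the multiplier. This is immediate for quadratic loss, and in general it rests on a monotone likelihood ratio. One then characterizes the minimizer $c_\mu(w)$, compares it with its value at $\mu=0$, identifies that value, and converts the ordering of multipliers into an ordering of risks. In \cite{kdv} the comparison is made separately for $q<1$ and $q>1$.

\item \emph{The integral expression} \cite{kubokawa}. One differentiates the loss along a path of multipliers and interchanges integrals. A monotone ratio of distribution functions then reduces the problem to an integral inequality at $\mu=0$. Further likelihood ratio conditions show that the truncated estimator satisfies this inequality; see Theorem 2.2 of \cite{kourouklis} and the discussion after Theorem 2.5 there.
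\end{enumerate}

Each route contains a sign-change or covariance inequality as one step among several. In Section \ref{sec:stein} the sign change is the only step after the change of variables \eqref{rays}. The minimizers $c_\mu(w)$, the shape of the conditional risk and the derivative $L'$ do not occur. The cases $q<1$ and $q>1$ merge because the power is absorbed into the loss, a device that Kourouklis \cite{kourouklis} uses for the logarithm.

\section{Concluding Remarks}\label{sec:end}

The Stein-type theorem of \cite{kdv} follows from the optimality of $c_1$ on a whole ray and from one change of sign in the difference of the losses. The proof covers all $k\ge1$, all $n\ge2$, all real locations and the full range of $q$ in \cite{kdv}. It gives strict improvement everywhere under quadratic loss and applies unchanged to strictly bowl-shaped losses. Of the two further dominance statements in \cite{kdv}, the one for a fixed box holds for every $k$, while the smooth one holds exactly when $k=1$. Replacing each $W_i$ by $\max_jW_j$ in the argument of $d$ restores the risk inequality for every $k$.

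\end{document}
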